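# Noise level estimation is exactly as hard as prediction in high-dimensional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression with Gaussian covariates of known covariance and $p/n\to\gamma'$, many estimates of the noise variance $\sigma^2$ are $\sqrt n$-consistent. We determine the best possible constant. Around an arbitrary bounded set of coefficient vectors, the local asymptotic minimax value of $n\,\mathbb E(T-\sigma^2)^2$ is
$$2(\gamma'-1)\tau^4+4\sigma^2\tau^2,$$
where $\tau^2$ is the minimax generalization error around the same set. No sparsity, symmetry, convexity or product structure is required. The correspondence extends to entire risk functions: a good predictor yields a good noise level estimate, and conversely.

For least squares with a strongly convex penalty, the mean squared error of the degrees-of-freedom adjusted noise estimate is the same function of the generalization error, plus an explicit nonnegative term. This term vanishes when the M-estimator is Bayes optimal. The formula accounts for an empirical observation left open by Bellec.

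*Keywords:* noise level estimation, efficiency bound, out-of-sample error, M-estimators, proportional asymptotics.

## 1. Introduction

We observe $(y,X)$ from the linear model
$$y=X\beta+\varepsilon,\tag{1.1}$$
where the $n$ rows of $X$ are iid $N(0,\Sigma)$ in $\mathbb R^p$, and $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$. The generalization error of an estimator $\hat\beta$ is
$$\tau^2(\hat\beta)=\sigma^2+\|\Sigma^{1/2}(\hat\beta-\beta)\|^2,$$
and the second term is its out-of-sample error. For a convex penalty $g$, let
$$\hat\beta=\arg\min_b\ \|y-Xb\|^2/(2n)+g(b),\qquad r=y-X\hat\beta,\qquad V=\partial r/\partial y,\qquad v=\operatorname{Tr}V.\tag{1.2}$$
Thus $n-v$ is the number of degrees of freedom. For $p=O(n)$ and every strongly convex $g$, Bellec [4] proved that
$$\hat\tau^2=\frac{n\|r\|^2}{v^2},\qquad \hat\sigma^2=\frac{(p-n+2v)\|r\|^2-\|\Sigma^{-1/2}X^\top r\|^2}{v^2}\tag{1.3}$$
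estimate $\tau^2(\hat\beta)$ and $\sigma^2$ at the rate $n^{-1/2}$.

The target of $\hat\sigma^2$ does not depend on $g$, so (1.3) supplies infinitely many estimates of one number. In the simulations of [4, Figure 3], $\hat\sigma^2$ fluctuates least at the tuning parameters that predict best, and that paper leaves the reason open. We ask whether this link belongs to the statistical problem itself. *Does one have to predict well in order to estimate the noise level well, and is predicting well enough?* Both answers are positive, and the conversion between the two risks is explicit.

Several other estimates of $\sigma^2$ are available when $p$ and $n$ are comparable. Dicker [9] computed the variance of a moment estimate, which is essentially (1.3) with $\hat\beta=0$. Dicker and Erdogdu [11] analysed the Gaussian random effects likelihood, and Janson, Barber and Candès [13] optimized over quadratic forms in $y$. These procedures are rotation invariant and cannot use structure in $\beta$. The Lasso case of (1.3) is due to Bayati, Erdogdu and Montanari [3]. Under strong sparsity, the scaled Lasso [20] reaches the oracle variance $2\sigma^4$.

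On the side of optimality, Verzelen and Gassiat [22] obtained minimax rates over sparsity classes, without constants, and Lu [15] treats linear functionals. Later extensions of [4], such as [5, 6, 21], concern risk estimation. To our knowledge, no efficiency bound for $\sigma^2$ was known in this regime outside the rotation invariant and strongly sparse cases.

**Contributions.** Theorem 2.1 gives the exact local asymptotic minimax risk for $\sigma^2$ around any bounded sequence of sets of coefficient vectors. The sets enter only through their minimax out-of-sample error. Theorem 2.2 is a non-asymptotic statement that converts any estimator of $\beta$ into an estimator of $\sigma^2$, and back, at all parameter values simultaneously. Both follow from an identity for the posterior variance of $\sigma^2$, valid for every prior after a small smoothing (Theorem 2.3).

Theorem 3.1 computes the mean squared error of (1.3). Corollary 3.2 shows that a penalty which is Bayes optimal for prediction makes $\hat\sigma^2$ Bayes optimal among all estimates of the noise level.

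**Organization.** Section 2 states the main results and derives them from Theorem 2.3. Section 3 treats convex penalties. Section 4 collects Gaussian inequalities and integration by parts formulae. Sections 5 and 6 prove Theorem 2.3.

**Notation.** The norms $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms, and $\gamma_n=p/n$. Positive constants $C,c$ may change between occurrences. They depend only on the constants $\gamma,B,\alpha$ of Section 2.1, and also on $\mu$ in Section 3.

We write $\xi=O_*(a_n)$ if $(\mathbb E|\xi|^k)^{1/k}\le C_ka_n$ for every $k\ge1$. A random variable is *negligible* if it is $O_*(1)$ and $\mathbb E|\xi|\le Cn^{-c}$. We write $\xi\simeq\xi'$ if $\xi-\xi'$ is negligible. By the inequalities of Hölder and Jensen, negligibility is preserved by multiplication by $O_*(1)$, by positive powers and by conditional expectations.

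## 2. Main result

### 2.1. Assumptions

Throughout, the data follow (1.1), the matrix $\Sigma$ is known and invertible, and $p\le\gamma n$. Fix $B>1$ and $\alpha\in(0,1/2)$, and let
$$\Theta=\{(\beta,\sigma^2):\ \|\Sigma^{1/2}\beta\|\le B,\ \ 1/B\le\sigma^2\le B\}.$$
Estimators are arbitrary measurable functions of the data and may be randomized. Define
$$\phi(s,x)=2(\gamma_n-1)x^2+4sx,\qquad \Phi(s,x)=\max_{0\le x'\le x}\phi(s,x').$$
The function $\Phi$ is nondecreasing in $x$, and
$$0\le\Phi(s,x)-\phi(s,x)\le2x\,\big((1-\gamma_n)x-s\big)_+.\tag{2.1}$$
So $\Phi(\sigma^2,\tau^2)=\phi(\sigma^2,\tau^2)$ unless $p<n$ and $\tau^2$ exceeds $\sigma^2/(1-\gamma_n)$, the asymptotic generalization error of least squares.

### 2.2. Main result

Let $\mathcal B_n\subset\mathbb R^p$ be nonempty sets on which $\|\Sigma^{1/2}\beta\|$ is bounded uniformly in $n$, and let $\sigma_0^2>0$. For small $\eta>0$ put
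$$\Theta_n(\eta)=\Big\{(\beta,\sigma^2):\ \inf_{b\in\mathcal B_n}\|\Sigma^{1/2}(\beta-b)\|\le\eta,\ \ |\sigma^2-\sigma_0^2|\le\eta\Big\},$$
$$\mathsf R_n(\eta)=\inf_{\hat\beta}\sup_{\Theta_n(\eta)}\mathbb E\|\Sigma^{1/2}(\hat\beta-\beta)\|^2,\qquad \mathsf V_n(\eta)=\inf_T\sup_{\Theta_n(\eta)}n\,\mathbb E(T-\sigma^2)^2.$$

**Theorem 2.1.** *Suppose that $p/n\to\gamma'\in[0,\infty)$. Let $R_*=\lim_{\eta\downarrow0}\limsup_n\mathsf R_n(\eta)$ and $\tau_*^2=\sigma_0^2+R_*$. Then*
$$\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \mathsf V_n(\eta)=2(\gamma'-1)\tau_*^4+4\sigma_0^2\tau_*^2.\tag{2.2}$$
*If $R_*$ is unchanged when $\limsup$ is replaced by $\liminf$, then so is (2.2).*

The next result compares risk functions. As functions of $(\beta,\sigma^2)$, let
$$M_T=n\,\mathbb E(T-\sigma^2)^2,\qquad P_{\hat\beta}=\mathbb E\,\Phi\big(\sigma^2,\tau^2(\hat\beta)\big).$$
For such a function $f$, let $f^\delta(\beta,\sigma^2)$ be the supremum of $f(\beta',\sigma'^2)$ over $\|\Sigma^{1/2}(\beta'-\beta)\|^2\le\delta$ and $0\le\sigma'^2-\sigma^2\le\delta$.

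**Theorem 2.2.** *Let $n^{-\alpha}\le\delta\le1$.*

*(i) For every estimator $\hat\beta$ there is an estimator $T$ such that $M_T\le P_{\hat\beta}^\delta+Cn^{-c}$ everywhere on $\Theta$.*

*(ii) For every estimator $T$ there is an estimator $\hat\beta$ such that $P_{\hat\beta}\le M_T^\delta+C(n^{-c}+\sqrt\delta)$ everywhere on $\Theta$.*

The local supremum rules out superefficiency, and the threshold $1/2$ for $\alpha$ is sharp. Indeed, if $\delta=o(n^{-1/2})$, the constant $T=1$ has $M_T^\delta\to0$ where $\sigma^2=1$, while $P_{\hat\beta}\ge2\sigma^4$ always.

The estimators in Theorem 2.2 come from the minimax theorem, and we make no claim about their computational cost. Section 3 shows when the explicit estimate (1.3) is optimal.

### 2.3. The bound for certain examples

*Sets of small entropy.* Suppose that, for each $\eta$, the set $\mathcal B_n$ is covered by $e^{o(n)}$ balls of radius $\eta$. Bounded vectors with $o(n)$ nonzero coordinates are an example. By a union bound for $\chi^2_n$ variables, least squares over the centers shows that $R_*=0$. The bound (2.2) is then $2(1+\gamma')\sigma_0^4$. So the oracle variance $2\sigma_0^4$ does not survive small dense perturbations of $\beta$.

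*Balls and spheres of radius $\rho$.* Ridge regression is asymptotically minimax [10], and $\tau_*^2$ is the positive solution of
$$\tau_*^2=\sigma_0^2+\frac{\gamma'\tau_*^2\rho^2}{\rho^2+\gamma'\tau_*^2}.$$
For $\gamma'=\rho=\sigma_0=1$, the bound is $2(1+\sqrt5)\approx6.47$. The moment estimate of [9] has asymptotic variance $12$.

*The cost of ignoring structure.* The risk of a rotation invariant estimate is constant on spheres, so it is subject to the bound of the second example. If $\gamma'>1$ and $\sigma_0\to0$, that bound tends to $2(\gamma'-1)^3\rho^4/\gamma'^2$, while the bound of the first example tends to $0$. Rotation invariant estimates can therefore be arbitrarily inefficient.

### 2.4. Proof ingredients and a new identity for the posterior variance

Replacing $(X,\beta)$ by $(X\Sigma^{-1/2},\Sigma^{1/2}\beta)$, we assume $\Sigma=I_p$ in all proofs. We write $s$ for $\sigma^2$.

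The first ingredient is a smoothing of priors. Let $(\beta_\circ,s_\circ)$ have any distribution $\Pi_\circ$ on $\Theta$. Independently, draw $z\sim N(0,I_p)$ and two iid variables $u,t$ with density $k(x)=(2/\delta)\sin^2(\pi x/\delta)$ on $[0,\delta]$. The *smoothed prior* $\Pi$ is the law of
$$\beta=\beta_\circ+\sqrt{t/N}\,z,\qquad s=s_\circ+u,\qquad\text{where } N=(\sqrt n+\sqrt p)^2.\tag{2.3}$$
By Gaussian concentration, $\|\beta-\beta_\circ\|^2\le\delta$ with probability at least $1-e^{-n/2}$. Under $\Pi$, let $\bar\beta$ and $\bar s$ be the posterior means, let $S$ be the posterior covariance of $\beta$, and put
$$\bar R=\operatorname{Tr}S,\qquad \bar\tau^2=\bar s+\bar R,\qquad W=n\operatorname{Var}(s\mid y,X).$$

**Theorem 2.3.** *For every $\Pi_\circ$ and every $\delta\in[n^{-\alpha},1]$, the following hold under $\Pi$.*

*(a) $\mathbb EW\simeq\mathbb E\,\phi(\bar s,\bar\tau^2)\simeq\mathbb E\,\Phi(\bar s,\bar\tau^2)$.*

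*(b) $s\simeq\bar s$ and $\|\bar\beta-\beta\|^2\simeq\bar R$. Moreover $(\bar R-\|\hat\beta-\beta\|^2)_+\simeq0$, uniformly over estimators $\hat\beta$.*

*(c) $\mathbb E\big|\bar R-\mathbb E[\bar R\mid\beta,s]\big|\le C\delta^{-1/2}n^{-c}$.*

Part (a) is the core of the paper. It determines a posterior variance of order $1/n$, with its constant, for priors whose Bayes risk we cannot compute.

The second ingredient is that the smoothing can be simulated. Given data with parameter $(\beta_\circ,s_\circ)$, draw $u,t,z$ and $\xi\sim N(0,I_n)$, and set
$$y'=y+\sqrt{t/N}\,Xz+\sqrt u\,\xi.\tag{2.4}$$
Then $(y',X)$ follows (1.1) with parameter (2.3). The estimator $\bar s(y',X)-u$ of $s_\circ$ has error $\bar s-s$, so
$$\inf_T\int M_T\,d\Pi_\circ\le\mathbb EW.\tag{2.5}$$

The third ingredient is the minimax theorem [14, Chapter 2], in the following form. Take a dominated model, a compact metric action space, a nonnegative loss that is continuous in the action, and any function $f\ge0$ of the parameter. If every finitely supported prior $\Pi_\circ$ has Bayes risk at most $\int f\,d\Pi_\circ$, then some randomized rule has risk at most $f$ everywhere. It applies here because $T$ can be projected on an interval and $\hat\beta$ on a ball.

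### 2.5. Proof of the main result

*Proof of Theorem 2.2.* Fix a finitely supported $\Pi_\circ$.

(i) Project $\hat\beta$ on the ball of radius $B+1$, which does not increase $P^\delta_{\hat\beta}$ on $\Theta$. By (2.5), Theorem 2.3(a,b) and the monotonicity of $\Phi$,
$$\inf_T\int M_T\,d\Pi_\circ\le\mathbb E\,\Phi\big(s,s+\|\hat\beta-\beta\|^2\big)+Cn^{-c}\le\int P^\delta_{\hat\beta}\,d\Pi_\circ+Cn^{-c}.$$
In the last step, the event $\|\beta-\beta_\circ\|^2>\delta$ contributes an exponentially small amount. The minimax theorem concludes.

(ii) Project $T$ on $[0,B+1]$. The posterior mean minimizes the Bayes risk, so Theorem 2.3(a,b) gives
$$\int M_T^\delta\,d\Pi_\circ\ge\mathbb EW-Cne^{-n/2}\ge\mathbb E\,\Phi\big(s,s+\|\bar\beta-\beta\|^2\big)-Cn^{-c}.$$
Replacing $(\beta,s)$ by $(\beta_\circ,s_\circ)$ changes the last expectation by at most $C\sqrt\delta$. By (2.4), it then equals $\int P_{\hat\beta}\,d\Pi_\circ$ for the randomized estimator $\hat\beta=\bar\beta(y',X)$. Apply the minimax theorem again. ∎

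*Proof of Theorem 2.1.* Choose $B$ such that $\Theta_n(2\eta)\subset\Theta$ for all small $\eta$, and take $\delta=\eta^2$. Below, $C$ does not depend on $\eta$, and $o(1)$ refers to $n\to\infty$ with $\eta$ fixed.

If $\Pi_\circ$ is carried by $\Theta_n(\eta)$, then $\Pi$ gives mass at least $1-e^{-n/2}$ to $\Theta_n(2\eta)$. Let $\hat\beta$ be minimax on $\Theta_n(2\eta)$. On that set,
$$\mathbb E[\bar R\mid\beta,s]\le\mathsf R_n(2\eta)+\mathbb E\big[(\bar R-\|\hat\beta-\beta\|^2)_+\mid\beta,s\big].$$
Theorem 2.3(b,c) therefore gives, uniformly in $\Pi_\circ$,
$$\mathbb E\big(\bar R-\mathsf R_n(2\eta)\big)_+=o(1).\tag{2.6}$$
Since $\bar R=O_*(1)$, the minimax theorem, (2.5) and Theorem 2.3(a) yield
$$\mathsf V_n(\eta)\le\Phi\big(\sigma_0^2,\sigma_0^2+\mathsf R_n(2\eta)\big)+C\eta+o(1).\tag{2.7}$$

For the lower bound, choose $\Pi_\circ$ whose Bayes risk for estimating $\beta_\circ$ is at least $\mathsf R_n(\eta)-1/n$. By (2.4), this Bayes risk is at most
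$$\mathbb E\|\bar\beta-\beta_\circ\|^2\le\big((\mathbb E\bar R)^{1/2}+\eta\big)^2.$$
Combining this with (2.6),
$$\mathbb E\big(\mathsf R_n(2\eta)-\bar R\big)_+\le\mathsf R_n(2\eta)-\mathsf R_n(\eta)+C\eta+o(1).$$
We also have $\mathsf V_n(2\eta)\ge\mathbb EW-Cne^{-n/2}$. As $\Phi$ is monotone and Lipschitz on bounded sets, Theorem 2.3(a) gives
$$\mathsf V_n(2\eta)\ge\Phi\big(\sigma_0^2,\sigma_0^2+\mathsf R_n(2\eta)\big)-C\big(\mathsf R_n(2\eta)-\mathsf R_n(\eta)\big)-C\eta-o(1).\tag{2.8}$$

Take $\limsup_n$ in (2.7), and use (2.8) along a subsequence on which $\mathsf R_n(\eta)$ tends to its upper limit. As $\eta\downarrow0$, the upper limits of $\mathsf R_n(\eta)$ and $\mathsf R_n(2\eta)$ both tend to $R_*$. This proves (2.2) with $\Phi$ in place of $\phi$. When $\gamma'<1$, least squares shows that $(1-\gamma')\tau_*^2\le\sigma_0^2$, so the two agree by (2.1). Under the last hypothesis of the theorem, (2.8) can be used along the whole sequence. ∎

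## 3. Square loss with a convex penalty

In this section $\hat\beta$ is the M-estimator (1.2) and $h=\hat\beta-\beta$. We assume that $g:\mathbb R^p\to\mathbb R$ is minimized at $0$ and that $g(b)-\mu\|\Sigma^{1/2}b\|^2/2$ is convex for some $\mu>0$.

**Theorem 3.1.** *Uniformly on $\Theta$,*
$$n\,\mathbb E(\hat\sigma^2-\sigma^2)^2=\mathbb E\big[\phi(\sigma^2,\tau^2(\hat\beta))+\Gamma\big]+O(n^{-1/4}),\qquad \Gamma=\frac{4n\operatorname{Tr}[V^2]}{v^4}\,(h^\top X^\top r)^2.$$

When $p\ge n$, as in the simulation of [4], the first term is an increasing function of the out-of-sample error. This gives a mechanism for the observation made there. The theorem does not formally cover that simulation, because its nuclear norm penalty is not strongly convex.

To interpret $\Gamma\ge0$, note that $2h^\top X^\top r/n$ is the derivative at $a=0$ of the out-of-sample error of $\hat\beta+a\Sigma^{-1}X^\top r/n$. So $\Gamma$ vanishes exactly when no step along this gradient direction improves $\hat\beta$. Because of $\Gamma$, the best tuning parameters for the two tasks need not coincide. They do when the penalty is Bayes optimal.

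**Corollary 3.2.** *Under a smoothed prior as in Theorem 2.3, let $\mathcal E=\mathbb E\|\Sigma^{1/2}(\hat\beta-\bar\beta)\|^2$ be the excess Bayes risk of $\hat\beta$. Then*
$$n\,\mathbb E(\hat\sigma^2-\sigma^2)^2\le\inf_Tn\,\mathbb E(T-\sigma^2)^2+C\big(\sqrt{\mathcal E}+n^{-c}\big).$$

Optimally tuned ridge regression with a prior uniform on a sphere is an example with $\mathcal E\to0$ when $\delta\to0$. For iid priors, Celentano and Montanari [8] study when a convex penalty can reach the Bayes risk.

*Proof of Theorem 3.1.* We use the following facts from [4, Sections 2–4] and [6, Theorem 1]. The map $(X,\varepsilon)\mapsto r$ is locally Lipschitz. Almost everywhere there is a matrix $A$ with $\|A\|_{op}\le1/(n\mu)$ such that
$$\frac{\partial r}{\partial x_{ij}}=-XAe_jr_i-Ve_ih_j,\qquad\frac{\partial r}{\partial\varepsilon}=V=I_n-XAX^\top.\tag{3.1}$$
The matrix $V$ is symmetric with eigenvalues in $[0,1]$, and $n/v\le1+\|X\|_{op}^2/(n\mu)=O_*(1)$.

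Comparing the objective at $\hat\beta$ and at $0$ gives $\|h\|=O_*(1)$ and $\|r\|=O_*(\sqrt n)$. Hence the Jacobian (3.1) has operator norm $O_*(1)$. Inequality (4.2), applied conditionally on $X$, gives
$$\varepsilon^\top r-\sigma^2v=O_*(\sqrt n).\tag{3.2}$$
By (4.3), $\varepsilon^\top r-\mathbb E\,\varepsilon^\top r=O_*(\sqrt n)$. Therefore $v-\bar v=O_*(\sqrt n)$, where $\bar v=\mathbb Ev$.

The matrix $G=[X,\varepsilon/\sigma]$ has iid $N(0,1)$ entries. Define two vectors of $\mathbb R^{p+1}$, a matrix field and a scalar by
$$w=(h,-\sigma),\qquad m=(-X^\top r,\ \bar v\sigma),\qquad F=rm^\top,\qquad\lambda=m^\top w=\|r\|^2-\varepsilon^\top r-\bar v\sigma^2.$$
For a direction $E\in\mathbb R^{n\times(p+1)}$, let $E_X$ be its first $p$ columns. By (3.1), the differential of $G\mapsto F$ factors as $DF=\mathcal O\mathcal M\mathcal I$, where
$$\mathcal I(E)=\Big(Ew,\ \frac{E_X^\top r}{\sqrt n}\Big),\qquad\mathcal M=\begin{pmatrix}-V&-\sqrt n\,XA\\X^\top V/\sqrt n&X^\top XA-I_p\end{pmatrix},\qquad\mathcal O(a,b)=am^\top+\sqrt n\,r\,(b^\top,0).$$
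Their operator norms are $O_*(1)$, $O_*(1)$ and $O_*(n)$. Moreover,
$$\mathcal I\mathcal O(a,b)=\big(\lambda a+\sqrt n\,rh^\top b,\ \ \|r\|^2b-X^\top r\,r^\top a/\sqrt n\big).$$
So $\mathcal{IO}$ equals $\operatorname{diag}(\lambda I_n,\|r\|^2I_p)$ up to a matrix of rank at most two and norm $O_*(n)$. Using cyclicity of the trace and $XAX^\top=I_n-V$,
$$\operatorname{Tr}[DF]=-\lambda v-(p-n+v)\|r\|^2+O_*(n),$$
$$\operatorname{Tr}[(DF)^2]=(\lambda+\|r\|^2)^2\operatorname{Tr}[V^2]-2\lambda v\|r\|^2+(p-n)\|r\|^4+O_*(n^2).\tag{3.3}$$

Let $U=v^2(\hat\sigma^2-\sigma^2)$. Since $\langle G,F\rangle=-\|X^\top r\|^2+\bar v\,\varepsilon^\top r$,
$$\langle G,F\rangle-\operatorname{Tr}[DF]=U+(\bar v-v)(\varepsilon^\top r-\sigma^2v)+O_*(n)=U+O_*(n).$$
The rank of $DF$ is at most $n+p$, so (4.2) gives $U=O_*(n^{3/2})$. By the definition of $U$, this implies
$$\|F\|_F^2=\|r\|^2\big(\|X^\top r\|^2+\bar v^2\sigma^2\big)=(p-n+2v)\|r\|^4+O_*(n^{5/2}).$$
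Also $\lambda=\|r\|^2-2v\sigma^2+O_*(\sqrt n)$. Insert these two relations and (3.3) in (4.1):
$$\mathbb EU^2=\mathbb E\Big[2(p-n)\|r\|^4+4v^2\sigma^2\|r\|^2+4(\|r\|^2-v\sigma^2)^2\operatorname{Tr}[V^2]\Big]+O(n^{5/2}).$$

Multiply by $n/\bar v^4$ and use $\bar v/v=1+O_*(n^{-1/2})$ on both sides. By (3.2) and $Xh=\varepsilon-r$,
$$h^\top X^\top r=v\sigma^2-\|r\|^2+O_*(\sqrt n).\tag{3.4}$$
We obtain $n\,\mathbb E(\hat\sigma^2-\sigma^2)^2=\mathbb E[\phi(\sigma^2,\hat\tau^2)+\Gamma]+O(n^{-1/2})$.

Finally, [4, Theorem 3.1] gives $|\hat\tau^2-\tau^2(\hat\beta)|\le O_*(1)\,\mathrm{Rem}$ with $\mathbb E\,\mathrm{Rem}\le Cn^{-1/2}$. The left side is also $O_*(1)$, so it is at most $O_*(1)\,\mathrm{Rem}^{1/2}$. By the Cauchy–Schwarz inequality, replacing $\hat\tau^2$ by $\tau^2(\hat\beta)$ costs $O(n^{-1/4})$. ∎

*Proof of Corollary 3.2.* Integrate Theorem 3.1, with $B+1$ in place of $B$, against $\Pi$. Parameters with $\|\beta\|>B+1$ contribute an exponentially small amount. Since $|\|h\|^2-\|\bar\beta-\beta\|^2|\le O_*(1)\|\hat\beta-\bar\beta\|$, Theorem 2.3(a,b) gives
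$$\mathbb E\,\phi(\sigma^2,\tau^2(\hat\beta))\le\mathbb EW+C\big(\sqrt{\mathcal E}+n^{-c}\big).$$
By (3.4) and $\sigma^2\simeq\bar s$, we have $\Gamma\simeq\Lambda\,h^\top X^\top r/n$, where
$$\Lambda=4n^2\operatorname{Tr}[V^2]\,(v\bar s-\|r\|^2)/v^4=O_*(1).$$
As $\Lambda$ is a function of the data, conditioning on the data gives
$$\mathbb E\Gamma\simeq\mathbb E\big[\Lambda(\hat\beta-\bar\beta)^\top X^\top r/n\big]\le C\sqrt{\mathcal E}.\qquad∎$$

## 4. Gaussian inequalities and integration by parts

### 4.1. Functions of standard normal vectors

Let $G$ be a standard normal vector of any dimension. Let $F$ be a vector field and $f$ a real function, both locally Lipschitz. When the norms of $F$, $DF$ and $\nabla f$ have the required moments,
$$\mathbb E\big(\langle G,F\rangle-\operatorname{Tr}[DF]\big)^2=\mathbb E\|F\|^2+\mathbb E\operatorname{Tr}[(DF)^2],\tag{4.1}$$
$$\mathbb E\big|\langle G,F\rangle-\operatorname{Tr}[DF]\big|^k\le C_k\,\mathbb E\big[\|F\|^k+\|DF\|_F^k\big]\qquad(k\ge2),\tag{4.2}$$
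$$\mathbb E|f-\mathbb Ef|^k\le C_k\,\mathbb E\|\nabla f\|^k\qquad(k\ge1).\tag{4.3}$$
These are the second order Stein formula [19, 7], Meyer's inequality [16, Section 1.5] and Pisier's inequality [17]. The constants depend only on $k$.

### 4.2. Identities from the smoothing

From now on, expectations are taken under a smoothed prior $\Pi$. The variables $\zeta_u=k'(u)/k(u)$ and $\zeta_t=k'(t)/k(t)$ have $L^2$ norm $2\pi/\delta$. The next lemma is the integration by parts that underlies the van Trees inequality [12].

**Lemma 4.1.** *Let $\Psi(y,X,\beta,s)$ be continuously differentiable in $s$, and suppose that $\Psi$ and $\partial_s\Psi$ have all moments. Then*
$$\mathbb E\big[\Psi\,(\|\varepsilon\|^2-ns)\big]=-2\,\mathbb E\big[\partial_s(s^2\Psi)+s^2\Psi\zeta_u\big].\tag{4.4}$$
*If $\Psi$ depends only on $(y,X,s)$, then also*
$$\mathbb E\big[\Psi\,(\|X^\top\varepsilon\|^2-s\|X\|_F^2)\big]=-2N\,\mathbb E\big[s^2\Psi\zeta_t\big].\tag{4.5}$$

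*Proof.* Let $L$ be the density of $y$ given $(X,\beta,s)$. With $\Delta_\beta$ the Laplacian in $\beta$,
$$2s^2\partial_sL=(\|\varepsilon\|^2-ns)L,\qquad s^2\Delta_\beta L=(\|X^\top\varepsilon\|^2-s\|X\|_F^2)L.$$
The heat equation gives $\partial_t\mathbb E_zL=\mathbb E_z\Delta_\beta L/(2N)$. Integrate by parts in $u$, respectively in $t$, at fixed $(y,X)$. There are no boundary terms because $k(0)=k(\delta)=0$. ∎

### 4.3. Identities from the design and the noise

We use independent draws from the posterior, as is customary for mean-field Bayesian models [1]. Let $(\beta^0,s_0)$ be the true parameter, and let $(\beta^1,s_1)$, $(\beta^2,s_2)$ be two such draws. Given the data, these three pairs are iid. The bracket $\langle\cdot\rangle$ averages over draws 1 and 2, with the data and the true parameter fixed.

In the rest of the paper, $r$ denotes the residual of the posterior mean. For $a,b\in\{0,1,2\}$ put
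$$\varepsilon^a=y-X\beta^a,\qquad q_{ab}=\frac{\varepsilon^a\cdot\varepsilon^b}n,\qquad r=\langle\varepsilon^1\rangle,\qquad q=\frac{\|r\|^2}n,\qquad h^a=\beta^a-\beta^0,\qquad d^a=\beta^a-\bar\beta.$$
All $q_{ab}$, $\|h^a\|$ and $\|d^a\|$ are $O_*(1)$, and $s_a\in[1/B,B+1]$.

The estimate
$$T_0=\frac{(n+p+1)\|y\|^2-\|X^\top y\|^2}{n(n+1)}$$
is unbiased for $s$, with variance at most $C(s+\|\beta\|^2)^2/n$ by [9]. It is a polynomial of degree four in Gaussian variables, so hypercontractivity gives $T_0-s_0=O_*(n^{-1/2})$. By Jensen's inequality the same holds for $T_0-\bar s$. Hence
$$s_a-\bar s=O_*(n^{-1/2}),\qquad q_{aa}-\bar s=O_*(n^{-1/2}).\tag{4.6}$$

Now fix the true parameter and regard $\varepsilon^a=\varepsilon^0-Xh^a$ as a function of $(X,\varepsilon^0)$. Let $\ell_a=-\|\varepsilon^a\|^2/(2s_a)$. For a first order differential operator $\mathcal L$ in $(X,\varepsilon^0)$ and a function $\Psi_1$ of the first draw, differentiating Bayes' formula gives
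$$\mathcal L\langle\Psi_1\rangle=\langle\mathcal L\Psi_1\rangle+\big\langle(\Psi_1-\langle\Psi_1\rangle)\,\mathcal L\ell_1\big\rangle.\tag{4.7}$$
We use the two operators
$$\mathcal A=\sum_i\varepsilon_i^0\frac{\partial}{\partial\varepsilon_i^0},\qquad\mathcal D=\frac1n\sum_{i,j}\varepsilon_i^0(X^\top\varepsilon^0)_j\frac{\partial}{\partial x_{ij}}.$$
Stein's formula in $\varepsilon^0$ and in $X$ gives
$$\mathbb E\,\mathcal A\Psi=\mathbb E\Big[\Psi\,\frac{\|\varepsilon^0\|^2-ns_0}{s_0}\Big],\qquad\mathbb E\,\mathcal D\Psi=\mathbb E\Big[\Psi\,\frac{\|X^\top\varepsilon^0\|^2-p\|\varepsilon^0\|^2}n\Big].\tag{4.8}$$
Since $\varepsilon^{0\top}Xh^1/n=q_{00}-q_{01}$, both operators satisfy
$$\mathcal L\varepsilon^1=c_1\varepsilon^0,\qquad\mathcal L\ell_1=-nf_1,\qquad f_1=\frac{c_1q_{01}}{s_1},\qquad\text{with }c_1=\begin{cases}1&\text{if }\mathcal L=\mathcal A,\\q_{01}-q_{00}&\text{if }\mathcal L=\mathcal D.\end{cases}\tag{4.9}$$
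All test functions below are locally Lipschitz. By (4.7), they and their derivatives have all moments, which justifies each integration by parts.

## 5. Concentration under the posterior

The following bound is of the type used for overlap concentration in [1]. There it comes from an added side channel. Here it comes from the smoothness of the prior in $s$.

**Lemma 5.1.** $\ \mathbb E(q_{01}-q)^2\le C/(n\delta)$.

*Proof.* Let $\Psi=\langle q_{01}/s_1\rangle$, which is a function of $(y,X,\beta^0)$. By (4.7) and (4.9),
$$\mathcal A\Psi=\langle(q_{01}+q_{00})/s_1\rangle-n\big\langle(q_{01}/s_1-\Psi)^2\big\rangle.$$
By (4.8) and (4.4),
$$\mathbb E\,\mathcal A\Psi=-2\,\mathbb E[\Psi+s_0\Psi\zeta_u]=O(1/\delta).$$
Therefore $\mathbb E(q_{01}/s_1-\Psi)^2\le C/(n\delta)$. By (4.6), also $\mathbb E(q_{01}-\langle q_{01}\rangle)^2\le C/(n\delta)$.

Given the data, $q_{01}$ is a symmetric function of two iid arguments and has mean $q$. The Efron–Stein inequality bounds $\mathbb E(q_{01}-q)^2$ by $2\,\mathbb E(q_{01}-\langle q_{01}\rangle)^2$. ∎

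The second claim of the next lemma links the residual to the out-of-sample error. For priors with iid coordinates, this link is known [2]; see also [18].

**Lemma 5.2.** $\ \operatorname{Tr}[S^2]\simeq0$ *and* $q\,\bar\tau^2\simeq\bar s^2$.

*Proof.* Let $\nabla$ be the vector of operators $\nabla_j=n^{-1}\sum_i\varepsilon_i^0\,\partial/\partial x_{ij}$. Condition on the true parameter, on $\varepsilon^0$, and on the projection of the columns of $X$ orthogonally to $\varepsilon^0$. Then $X^\top\varepsilon^0/\|\varepsilon^0\|$ is a standard normal vector, and $\nabla$ is $\|\varepsilon^0\|/n$ times the gradient in this vector. In particular, for an $\mathbb R^p$-valued $F$,
$$\mathbb E[\varepsilon^{0\top}XF/n]=\mathbb E[\nabla\cdot F].\tag{5.1}$$

Let $\kappa=q/\bar s$. We have $\nabla\ell_a=(q_{0a}/s_a)h^a$. For $a=1,2$, Lemma 5.1 and (4.6) give $\|\nabla\ell_a-\kappa h^a\|\simeq0$. By (4.7), the matrix $J=(\nabla_j\bar\beta_k)_{j,k}$ equals $\langle\nabla\ell_1\,d^{1\top}\rangle$. Since $\langle h^1d^{1\top}\rangle=S$, the nuclear norm of $J-\kappa S$ is negligible.

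Apply (5.1) to $F=\langle(d^0\cdot d^1)h^1\rangle$. On the left,
$$\varepsilon^{0\top}XF/n=\langle(d^0\cdot d^1)(q_{00}-q_{01})\rangle\simeq(\bar s-q)\langle d^0\cdot d^1\rangle=0.$$
On the right, using $h^1=d^1-d^0$,
$$\begin{aligned}\nabla\cdot F&=\big\langle(d^0\cdot d^1)\,h^1\cdot(\nabla\ell_1-\nabla\ell_2)\big\rangle-\big\langle h^{1\top}J(d^0+d^1)\big\rangle\\&\simeq\kappa\big\langle(d^0\cdot d^1)\,(d^1-d^0)\cdot d^1\big\rangle-\kappa\big\langle(d^1-d^0)^\top S(d^1+d^0)\big\rangle.\end{aligned}$$
Given the data, $d^0$ and $d^1$ are independent and centered, with covariance $S$. So the last line has conditional mean $-\kappa\operatorname{Tr}[S^2]$. As $\kappa\ge0$, this proves $\kappa\operatorname{Tr}[S^2]\simeq0$, and hence $\|J\|_F^2\simeq0$.

Next, apply (4.1) to $\bar\beta-\beta^0$ under the same conditioning:
$$\mathbb E\big(q_{00}-\langle q_{01}\rangle-\operatorname{Tr}J\big)^2\le\mathbb E\big[q_{00}\|d^0\|^2/n+\|J\|_F^2\big]\simeq0.$$
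Thus $\bar s-q\simeq\kappa\bar R$. This is $\kappa\bar\tau^2\simeq\bar s$, which is the second claim. The first follows from $\bar s\operatorname{Tr}[S^2]\simeq\bar\tau^2\kappa\operatorname{Tr}[S^2]\simeq0$. ∎

We record a consequence. We have $\bar R\le\langle\|\beta^1\|^2\rangle$, and $\|\beta^1\|\le B+1$ outside an event of probability $e^{-n/2}$. So $(\bar\tau^2-C_0)_+\simeq0$ for $C_0=(B+1)(B+2)$. Put $q_*=1/(B^2C_0)$ and $\tilde q=\max(q,q_*)$. Lemma 5.2 gives
$$q\simeq\tilde q,\qquad\bar\tau^2\simeq\bar s^2/\tilde q.\tag{5.2}$$

*Proof of Theorem 2.3(b).* The first claim follows from (4.6). For the second, write
$$\|d^0\|^2=\|\beta^0\|^2-\|\bar\beta\|^2-2\bar\beta\cdot d^0.$$
Here $\|\beta^0\|^2\simeq\|y\|^2/n-\bar s$, and $\mathbb E(\bar\beta\cdot d^0)^2\le\mathbb E[\|\bar\beta\|^2\|S\|_F]\simeq0$. So $\|d^0\|^2$ differs negligibly from a function of the data. It therefore differs negligibly from its conditional mean $\bar R$.

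For the third claim, let $e$ be a unit vector along $\hat\beta-\bar\beta$. Then $\|\hat\beta-\beta^0\|^2\ge\|d^0\|^2-(e\cdot d^0)^2$, and $\mathbb E(e\cdot d^0)^2\le\mathbb E\|S\|_F\simeq0$. ∎

*Proof of Theorem 2.3(c).* Fix the true parameter. Let $G=[X,\varepsilon^0/\sqrt{s_0}]$ and $w^a=(h^a,-\sqrt{s_0})$, so that $\varepsilon^a=-Gw^a$. Put $\psi_a=r\cdot\varepsilon^a/n-q$. Then $\langle\psi_1\rangle=0$, and $\mathbb E\psi_1^2\le C/(n\delta)$ by Lemma 5.1. By (4.7), the gradient of $q$ with respect to $G$ is
$$-\frac2n\,r\langle w^1\rangle^\top+2\big\langle\psi_1\,\varepsilon^1w^{1\top}/s_1\big\rangle.$$
The first term has norm $O_*(n^{-1/2})$. The squared Frobenius norm of the second is $4n\langle\psi_1\psi_2K_{12}\rangle$, where $K_{12}=q_{12}\,(w^1\cdot w^2)/(s_1s_2)$.

For $a\ne b$ we have $\mathbb E(d^a\cdot d^b)^2=\mathbb E\operatorname{Tr}[S^2]\simeq0$. Hence $K_{12}\simeq K_0$, where $K_0=q(s_0+\|d^0\|^2)/\bar s^2$ does not involve draws 1 and 2. Since $\langle\psi_1\rangle=0$,
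$$\langle\psi_1\psi_2K_{12}\rangle=\langle\psi_1\psi_2(K_{12}-K_0)\rangle\le\langle\psi_1^2\rangle\,\langle(K_{12}-K_0)^2\rangle^{1/2}.$$
By the Cauchy–Schwarz inequality, the expected norm of the gradient is at most $C\delta^{-1/2}n^{-c}$. Inequality (4.3) with $k=1$ gives the same bound for $\mathbb E|q-\mathbb E[q\mid\beta^0,s_0]|$.

By (5.2) and (4.6), $\bar R$ differs negligibly from a Lipschitz function of $(q,s_0)$. So $\bar R$ is within $C\delta^{-1/2}n^{-c}$ in $L^1$ of a function of $(\beta^0,s_0)$, and (c) follows. ∎

## 6. The posterior variance of the noise level

*Proof of Theorem 2.3(a).* Besides $W=n\langle(s_1-\bar s)^2\rangle$, introduce a second function of the data,
$$Z=n\big\langle(s_1-\bar s)(q_{12}-q)\big\rangle.$$
We derive two linear relations between $W$ and $Z$ and then eliminate $Z$. Let $\chi$ be a function of $(q,\bar s)$ that is bounded by $C$ and $C$-Lipschitz, and put
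$$\Psi=\chi\cdot(s_0-\bar s)=O_*(n^{-1/2}).$$
We evaluate $\mathbb E\,\mathcal A\Psi$ and $\mathbb E\,\mathcal D\Psi$ in two ways.

*Step 1: through the prior.* The function $\Psi$ depends only on $(y,X,s_0)$, and $\partial\Psi/\partial s_0=\chi$ at fixed data. The terms of Lemma 4.1 that contain $\zeta_u$ or $\zeta_t$ are controlled by
$$\mathbb E|\Psi\zeta_u|+\mathbb E|\Psi\zeta_t|\le Cn^{-1/2}/\delta\le Cn^{\alpha-1/2}.$$
For $\mathcal D$ we use the decomposition
$$\|X^\top\varepsilon^0\|^2-p\|\varepsilon^0\|^2=\big(\|X^\top\varepsilon^0\|^2-s_0\|X\|_F^2\big)+s_0\big(\|X\|_F^2-np\big)-p\big(\|\varepsilon^0\|^2-ns_0\big),$$
whose middle term is $O_*(n)$. Then (4.8), (4.4) and (4.5) give
$$\mathbb E\,\mathcal A\Psi\simeq-2\,\mathbb E[\chi\bar s],\qquad\mathbb E\,\mathcal D\Psi\simeq2\gamma_n\,\mathbb E[\chi\bar s^2].\tag{6.1}$$

*Step 2: through the posterior.* Let
$$\omega=|q_{01}-q|+|q_{12}-q|+|q_{00}-\bar s|+|s_1-\bar s|.$$
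Then $\omega=O_*(1)$, and $\mathbb E\omega^2\le Cn^{\alpha-1}$ by Lemma 5.1 and (4.6). Choose $\theta\in(0,1)$ with $(1-\alpha)(1-\theta)>1/2$, which is possible because $\alpha<1/2$. For any $\xi=O_*(1)$, Hölder's inequality gives
$$\sqrt n\,\mathbb E\big[|\xi|\omega^2\big]\le\sqrt n\,(\mathbb E\omega^2)^{1-\theta}\,\big(\mathbb E[|\xi|^{1/\theta}\omega^2]\big)^\theta\le Cn^{-c}.\tag{6.2}$$

Let $\mathcal L$ be $\mathcal A$ or $\mathcal D$. View $f_1$ in (4.9) as a function of $(q_{01},q_{00},s_1)$, and let $\bar f$ be its value at $(q,\bar s,\bar s)$. Then $|f_1-\bar f|\le O_*(1)\,\omega$. By (4.7),
$$\mathcal L\bar s=-n\big\langle(s_1-\bar s)(f_1-\bar f)\big\rangle,\qquad\mathcal Lq=2\langle c_1\rangle\langle q_{01}\rangle-2n\big\langle(q_{12}-q)(f_1-\bar f)\big\rangle.$$
Hence $|\mathcal L\chi|\le O_*(1)+n\langle O_*(1)\,\omega^2\rangle$. By (4.6) and (6.2), $\mathbb E[(s_0-\bar s)\mathcal L\chi]\simeq0$. It follows that
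$$\mathbb E\,\mathcal L\Psi\simeq-\mathbb E[\chi\,\mathcal L\bar s]=n\,\mathbb E\big[\chi\,(s_1-\bar s)(f_1-\bar f)\big].$$

Expand $f_1-\bar f$ to first order around $(q,\bar s,\bar s)$.

- The remainder is $O_*(1)\,\omega^2$. It contributes $O(n^{-c})$ by (4.6) and (6.2).
- The term in $q_{00}-\bar s$ contributes zero, because $\langle s_1-\bar s\rangle=0$.
- After conditioning on the data, the terms in $q_{01}-q$ and $s_1-\bar s$ produce $Z$ and $W$.

Recall that $f_1=q_{01}/s_1$ for $\mathcal A$ and $f_1=q_{01}(q_{01}-q_{00})/s_1$ for $\mathcal D$. Comparing with (6.1), we obtain
$$\mathbb E\Big[\chi\Big\{\frac Z{\bar s}-\frac{qW}{\bar s^2}+2\bar s\Big\}\Big]\simeq0,\tag{6.3}$$
$$\mathbb E\Big[\chi\Big\{\frac{(2q-\bar s)Z}{\bar s}-\frac{q(q-\bar s)W}{\bar s^2}-2\gamma_n\bar s^2\Big\}\Big]\simeq0.\tag{6.4}$$

*Step 3: elimination.* Use (6.4) with $\chi=\bar s^2/\tilde q^2$, and (6.3) with $\chi=(2q-\bar s)\bar s^2/\tilde q^2$. Both weights are bounded and Lipschitz. In the difference of the two relations $Z$ cancels exactly, leaving
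$$\mathbb E\Big[\frac{q^2}{\tilde q^2}\,W\Big]\simeq\mathbb E\Big[2(\gamma_n-1)\frac{\bar s^4}{\tilde q^2}+\frac{4\bar s^3q}{\tilde q^2}\Big].$$
By (4.6), $W=O_*(1)$. So (5.2) turns this relation into
$$\mathbb EW\simeq\mathbb E\big[2(\gamma_n-1)\bar\tau^4+4\bar s\,\bar\tau^2\big]=\mathbb E\,\phi(\bar s,\bar\tau^2).$$

It remains to replace $\phi$ by $\Phi$, which matters only if $p<n$. The residual $r=y-X\bar\beta$ is at least as long as the least squares residual, so
$$q\ge s_0\chi^2_{n-p}/n\simeq(1-\gamma_n)\bar s,$$
where $\chi^2_{n-p}$ denotes a chi-square variable. Multiplying by $\bar\tau^2/\bar s$ and using Lemma 5.2 gives $((1-\gamma_n)\bar\tau^2-\bar s)_+\simeq0$. Inequality (2.1) completes the proof. ∎
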